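# Learning Ranking Policies via Supervised Oracles under Unknown Position Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual semibandit, a platform shows $L$ of $K$ items, observes feedback on each, and earns a position-weighted sum of this feedback. It competes with $N$ policies, which it can search only through a supervised learning oracle. For unknown weights, Krishnamurthy, Agarwal and Dudík (2016) obtained regret of order $T^{2/3}$ over $T$ rounds and asked whether $\sqrt T$ is possible. We show that it is, with polynomially many oracle calls and arbitrary constraints on the rankings. Our two-stage method estimates weights and item feedback from separate rounds, and plans its exploration with running weight estimates that need not converge. For unknown decreasing weights, the regret is $\tilde O(\sqrt{KLT\log N}+L^{3/2}\sqrt T)$, and the first term is unavoidable. For known weights, it is $\tilde O(\sqrt{KLT\log N})$ under arbitrary constraints, which answers a second question of the same authors.

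## 1 Introduction

Search engines, recommenders and advertising platforms answer each request with a ranked list. They record clicks or viewing times for the individual items, but they care about an outcome for the whole page, such as satisfaction or revenue. How much each position contributes to that outcome is rarely known in advance. Business rules often forbid many lists as well.

The contextual semibandit model of Krishnamurthy et al. (2016) captures this situation. It makes no assumption on how item feedback depends on the context. The learner competes with a large policy class, which it accesses through a supervised learning oracle.

**Limitation in earlier work.** Krishnamurthy et al. give two algorithms. VCEE has $\sqrt T$ regret but must know the weights, and its bound loses up to a factor $\sqrt L$ when rankings are constrained. EELS handles unknown weights when every ranking is allowed. It explores uniformly, fits the weights once and commits, which costs $T^{2/3}$. Their paper ends with two questions:

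1. With known weights, can an oracle-based algorithm attain $\tilde O(\sqrt{KLT\log N})$ under constraints on the rankings?
2. With unknown weights, can one attain $\sqrt T$ regret while exploiting the item feedback?

Treating each list as a separate arm gives $\sqrt T$, but with a factor of order $K^{L/2}$. We know of no later work that answers either question. Appendix A.1 discusses related results.

**Our contribution.** We answer both questions positively with one algorithm. The table gives worst-case bounds for weights in $[-1,1]^L$ and $T\ge L^2$, up to logarithms. Here $J=\sqrt{KT/(L\log N)}+L$.

| Method | Weights | Rankings | Regret | Total oracle calls |
|---|---|---|---|---|
| VCEE | known | unconstrained | $\sqrt{KLT\log N}$ | polynomial |
| VCEE | known | any constraints | $L\sqrt{KT\log N}$ | polynomial |
| EELS | unknown | unconstrained | $(LT)^{2/3}(K\log N)^{1/3}$ | $1$ |
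| This paper | known | any constraints | $\sqrt{KLT\log N}$ | $J$ |
| This paper | unknown | any constraints | $L\sqrt{KT\log N}$ | $J\log N$ |
| This paper | unknown, decreasing | any constraints | $\sqrt{KLT\log N}+L^{3/2}\sqrt T$ | $J\log N$ |
| This paper | unknown | any constraints | $\sqrt{KLT\log N}$ | $5^LJ$ |

The starting point is an idea of Cheng, Zhao and Xu (2025), who estimate the product of a delay factor and a linear advertising effect. They give each factor its own data. Their second stage then uses the first-stage estimate that was current at each observation. Only errors along realized directions matter, and these are summable even when the parameter cannot be identified.

The value of a ranking policy is also a product, of position weights and expected item feedback. We apply the same principle, with a second stage that builds an exploration design. This removes the need to identify the weights before exploiting them.

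## 2 Modeling Ranked Lists by Contextual Semibandits

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_V=\sqrt{v^\top Vv}$. The symbol $\tilde O$ hides powers of $\log T$, $\log L$, $\log(1/\delta)$, $\log\log N$ and $\log\sigma$, where $\sigma$ is defined in Assumption 2.4.

**Definition 2.1 (Rankings and policies).** A ranking is a tuple $A=(a_1,\dots,a_L)$ of distinct items in $[K]$. A policy maps contexts to rankings. The class $\Pi$ contains at most $N$ policies, where $N\ge2$. The valid rankings for context $x$ are $\{\pi(x):\pi\in\Pi\}$. For $y\in\mathbb R^K$, put $y(A)=(y(a_1),\dots,y(a_L))$.

**Assumption 2.2 (Observation).** The triples $(x_t,y_t,\xi_t)$ are i.i.d. from an unknown law, with $y_t\in[0,1]^K$, $|\xi_t|\le1$ and $\mathbb E[\xi_t\mid x_t,y_t]=0$. In round $t$ the learner sees $x_t$, shows a valid ranking $A_t$, and observes
$$z_t=y_t(A_t),\qquad r_t=\langle w^*,z_t\rangle+\xi_t .$$

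**Definition 2.3 (Oracle).** Given contexts $x_i$ and score matrices $c_i\in\mathbb R^{L\times K}$, the oracle returns a policy in $\Pi$ maximizing $\sum_i\sum_\ell c_i(\ell,\pi(x_i)_\ell)$.

Krishnamurthy et al. use rank-one score matrices. Listing each context $L$ times shows that the two oracles are equivalent.

### 2.1 Learning goal: competing with the best policy

The *feature vector* of a policy and its *gap* are
$$\phi(\pi)=\mathbb E[y(\pi(x))]\in[0,1]^L,\qquad \Delta(\pi)=\langle w^*,\phi(\pi^*)-\phi(\pi)\rangle ,$$
where $\pi^*$ maximizes $\langle w^*,\phi(\pi)\rangle$ over $\Pi$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\langle w^*,\phi(\pi^*)\rangle-\mathbb E_t[r_t]\Big),$$
where $\mathbb E_t$ conditions on everything that happens before $x_t$ arrives. Our algorithm chooses a policy $\pi_t$ before seeing $x_t$, so its regret is $\sum_t\Delta(\pi_t)$.

**Assumption 2.4 (Range of the weights).** The learner knows a positive definite matrix $\Sigma$ and a number $\sigma\ge1$ such that $\|w^*\|_{\Sigma^{-1}}\le1$ and $\max_\ell\Sigma_{\ell\ell}\le\sigma^2$. In particular, $\|w^*\|_\infty\le\sigma$.

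**Remark 2.5.** EELS assumes a known bound $\|w^*\|_2\le B$. For $B\ge1$, this is the case $\Sigma=B^2I$ and $\sigma=B$. Weights in $[-1,1]^L$ therefore allow $\sigma=\sqrt L$. Decreasing weights in $[-1,1]^L$ allow $\sigma=3(1+\log_2L)$, by Lemma D.2.

## 3 Algorithm Design

Fix $\delta\in(0,1/6)$ and define
$$\iota=\log(2NLT/\delta),\qquad \kappa=\log(4\sigma^2T/\delta),\qquad \beta=3\sqrt{L\kappa}.$$
Epoch $m\ge1$ has two stages, each of $n_m=2^m$ rounds. The *planning stage* $\mathcal P_m$ selects a sequence of policies and updates the weights. The *replay stage* $\mathcal R_m$ runs the same sequence on new users and estimates $\phi$. Both stages use the integer
$$b_m=\Big\lceil\sqrt{n_mL\iota/(K\kappa)}\Big\rceil .$$
We round $T$ up to the end of an epoch. This multiplies $T$ by at most four and cannot decrease the regret.

**Estimating the weights.** With sums over all planning rounds $s<t$, let
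$$V_t=L\Sigma^{-1}+\sum_s z_sz_s^\top,\qquad \hat w_t=V_t^{-1}\sum_s z_sr_s. \tag{1}$$
The regressors are observed feedback, so errors in estimating $\phi$ do not enter this regression.

**Lemma 3.1 (from Abbasi-Yadkori et al., 2011).** With probability at least $1-\delta$, $\|\hat w_t-w^*\|_{V_t}\le\beta$ for all $t$. Deterministically,
$$\log\frac{\det V_t}{\det V_1}\le L\kappa,\qquad \sum_{t\text{ planning}}\min\{1,\|z_t\|_{V_t^{-1}}^2\}\le2L\kappa .$$

**Estimating the features.** Let
$$C_m(x,a)=\sum_{t\in\mathcal P_m}\mathbf 1\{a\in\pi_t(x)\}$$
count the planned policies that would show item $a$ in context $x$. Set $\hat\phi_0=0$. For $m\ge1$, set
$$\hat\phi_m(\pi)_\ell=\sum_{s\in\mathcal R_m}\frac{y_s(\pi(x_s)_\ell)\,\mathbf 1\{\pi(x_s)_\ell\in A_s\}}{C_m(x_s,\pi(x_s)_\ell)+b_m}. \tag{2}$$
Only observed entries of $y_s$ contribute. The accuracy of (2) depends on the *coverage deficit*
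$$U_m(\pi)=\mathbb E_x\sum_{a\in\pi(x)}\frac{b_m}{C_m(x,a)+b_m}.$$

**Lemma 3.2 (Feature error).** With probability at least $1-\delta$, for all epochs $m$ and all $\pi\in\Pi$,
$$\|\hat\phi_m(\pi)-\phi(\pi)\|_1\le2U_m(\pi)+L\iota/b_m .$$

**Planning with running estimates.** The planned sequence should have small average gap and should give every good policy a small coverage deficit. Divide $\mathcal P_m$ into blocks of $b_m$ rounds, where the last block may be shorter. Let $C_{m,j}$ be the count $C_m$ restricted to blocks $1,\dots,j-2$. Define
$$U_{m,j}(\pi)=\mathbb E_x\sum_{a\in\pi(x)}\frac{b_m}{C_{m,j}(x,a)+b_m}.$$
Let $\hat U_{m,j}$ be the same expression with $\mathbb E_x$ replaced by the average over the contexts of block $j-1$. These contexts are independent of $C_{m,j}$. For $j\le2$, both functions are the constant $L$.

In block $j$, the learner forms a finite set $W_t$ of candidate weights and selects
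$$(\pi_t,w_t)\in\arg\max_{\pi\in\Pi,\;w\in W_t}\Big\{\langle w,\hat\phi_{m-1}(\pi)\rangle+32R\,\hat U_{m,j}(\pi)\Big\}. \tag{3}$$
This takes $|W_t|$ oracle calls (Appendix A.2). The constant $R$ comes from the following requirement.

**Definition 3.3 (Admissible candidates).** In epoch $m$, the set $W_t$ is $(R,\alpha)$-admissible if both conditions hold:

- **(W1)** For every $\pi\in\Pi$, $\max_{w\in W_t}\langle w,\hat\phi_{m-1}(\pi)\rangle\ge\langle w^*,\hat\phi_{m-1}(\pi)\rangle$.
- **(W2)** Every $w\in W_t\cup\{w^*\}$ satisfies $\|w\|_\infty\le R$ and $\|w-w^*\|_{V_t}\le\alpha$.

Our main construction draws fresh independent vectors $g_1,\dots,g_M\sim\mathcal N(0,I_L)$, with $M=\lceil7\iota\rceil$, and takes
$$W_t=\{\hat w_t+\beta V_t^{-1/2}g_i:i\in[M]\}. \tag{4}$$

**Algorithm 1: Plan and Replay**

For each epoch $m=1,2,\dots$:

1. *Planning.* For each $t\in\mathcal P_m$:
   - Call $t$ a *refresh round* if it starts a block, or if $\det V_t$ exceeds twice its value at the last refresh round.
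   - At a refresh round, construct $W_t$ and solve (3). Otherwise keep the previous pair $(\pi_{t-1},w_{t-1})$.
   - Show $\pi_t(x_t)$, observe $(z_t,r_t)$, and update (1).
2. *Replay.* For each $t\in\mathcal P_m$, use policy $\pi_t$ again in round $t+n_m$.
3. *Estimation.* Define $\hat\phi_m$ by (2).

**Lemma 3.4 (Tuning the candidates).** Let $\omega=1+\sqrt{2\log(4LMT/\delta)}$. In each case below, with probability at least $1-3\delta$, the candidate sets at all refresh rounds are $(R,\alpha)$-admissible.

- **(a)** The Gaussian sets (4), with $R=4\omega\sigma\sqrt\kappa$ and $\alpha=3\omega L\sqrt\kappa$.
- **(b)** For unknown $w^*\in[-1,1]^L$ and $\Sigma=LI$, the sets of size at most $5^L$ in Appendix B, with $R=5$ and $\alpha=6\beta$.
- **(c)** For known $w^*\in[-1,1]^L$ and $\Sigma=LI$, the set $\{w^*\}$, with $R=1$ and $\alpha=0$.

## 4 Analysis of the Regret

We first show that the two stages estimate every policy to an accuracy proportional to its gap, plus a vanishing term. The regret bounds follow from the same argument.

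In cases (a) and (b) of Lemma 3.4, define
$$G(n)=2\alpha\sqrt{Ln\kappa}+2RL\sqrt{n\kappa}+4RL^2\kappa .$$
In case (c), define $G(n)=0$. For $m\ge0$, with $n_0=1$, put
$$\rho_m=\sqrt{KL\iota\kappa/n_m},\qquad \varepsilon_m=R\rho_m+G(n_m)/n_m .$$

**Theorem 4.1 (Accuracy of the two-stage estimator).** With probability at least $1-6\delta$, for every epoch $m$ and every $\pi\in\Pi$,
$$R\,\|\hat\phi_m(\pi)-\phi(\pi)\|_1\le\tfrac12\Delta(\pi)+82\,\varepsilon_m, \tag{5}$$
$$\frac1{n_m}\sum_{t\in\mathcal P_m}\Delta(\pi_t)\le1296\,\varepsilon_m. \tag{6}$$

The theorem needs no growth of the smallest eigenvalue of $V_t$. Some directions of $w^*$ may never be learned.

**Theorem 4.2 (Square-root regret).** Let $T\ge L^2$, and let the valid rankings be arbitrary. In the respective cases of Lemma 3.4, Algorithm 1 satisfies the following with probability at least $1-6\delta$.

- **(a)** With unknown weights and $\tilde O(J\log N)$ oracle calls,
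$$\mathrm{Reg}_T=\tilde O\big(\sigma\sqrt{KLT\log N}+L^{3/2}\sqrt T\big).$$
- **(b)** With unknown weights in $[-1,1]^L$ and $\tilde O(5^LJ)$ calls, $\mathrm{Reg}_T=\tilde O(\sqrt{KLT\log N})$.
- **(c)** With known weights in $[-1,1]^L$ and $\tilde O(J)$ calls, $\mathrm{Reg}_T=O(\sqrt{KLT\iota\kappa})$.

Part (c) answers Question 1, and part (a) answers Question 2. The two rows of the table with $J\log N$ calls follow from part (a), Remark 2.5 and $L\le K$.

The proof compares the maximizer of (3) with an arbitrary policy $\pi$. Suppose that (5) holds for epoch $m-1$. For a round $t$ in block $j$ of epoch $m$, the comparison gives
$$
\tfrac12\Delta(\pi_t)+16R\,U_m(\pi)\le\tfrac32\Delta(\pi)+164\,\varepsilon_{m-1}
+\underbrace{\langle w_t-w^*,\phi(\pi_t)\rangle}_{\text{Term (i)}}
+\underbrace{64R\,U_{m,j}(\pi_t)}_{\text{Term (ii)}}
+\underbrace{64RL\iota/b_m}_{\text{Term (iii)}}. \tag{7}
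$$
The left side contains both quantities that we need: the gap of the selected policy and the coverage deficit of its competitor.

Term (i) is where running estimates matter. Each weight vector is charged only for its error on the policy that it selected. Playing that policy produces regression data in the relevant direction, so these errors are summable.

**Lemma 4.3 (Term (i)).** Outside an event of probability $\delta$, if all candidate sets are admissible, then every epoch satisfies
$$\sum_{t\in\mathcal P_m}\langle w_t-w^*,\phi(\pi_t)\rangle\le G(n_m).$$

Term (ii) is the exploration bonus of the selected policy. It is small on average because selecting a policy increases the counts of its items. Write $j(t)$ for the block containing round $t$.

**Lemma 4.4 (Term (ii)).** Every epoch satisfies $\sum_{t\in\mathcal P_m}U_{m,j(t)}(\pi_t)\le4n_m\rho_m$.

Term (iii) is the cost of estimating the bonus from one block of contexts. The choice of $b_m$ gives $L\iota/b_m\le\rho_m$.

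**Lemma 4.5 (Term (iii)).** With probability at least $1-\delta$, for all $m$, $j$ and $\pi$,
$$\tfrac12U_{m,j}(\pi)-L\iota/b_m\le\hat U_{m,j}(\pi)\le2U_{m,j}(\pi)+L\iota/b_m .$$

Appendix C contains the full proofs. Finally, a standard construction shows that the rate $\sqrt{KLT\log N}$ is necessary up to logarithms.

**Proposition 4.6 (Lower bound).** Let $K\ge2L$, $N\ge K$ and $T\ge(K/L)\log_2N$. There is a class of at most $N$ policies such that, for known weights $w^*=(1,\dots,1)$, every learner has an instance with
$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac1{64}\sqrt{KLT\log N/\log K}.$$

In this range, parts (b) and (c) of Theorem 4.2 are minimax optimal up to logarithms. So is part (a) for decreasing weights when $L^2=O(K\log N)$, for example when $K\ge L^2$ or $N\ge2^L$.

## 5 Discussion and Limitation

For $T\ge L^2$, hiding the position weights changes the minimax regret by at most logarithmic factors. Moreover, $\sqrt T$ regret is attainable with polynomially many oracle calls, without uniform exploration and without identifying the weights.

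A computational gap remains. For arbitrary weights in $[-1,1]^L$, our polynomial algorithm is a factor $\sqrt L$ from the lower bound, and our optimal algorithm makes exponentially many calls in $L$. We do not know whether this trade-off is necessary. The lower bound uses constrained rankings, so we make no optimality claim when every ranking is allowed. The replay stage relies on i.i.d. users. The constants are not optimized, and we report no experiments.

---

# Appendix

## A Additional Discussion

### A.1 Related Work

Kale et al. (2010) obtain the rate $\sqrt{KLT\log N}$ for unordered slates with unit weights, by enumerating the policies. If enumeration is acceptable, unknown weights can also be handled at a $\sqrt T$ rate. One ignores the item feedback and uses linear reward estimates over position–item pairs, as in Cesa-Bianchi and Lugosi (2012), at the price of a larger power of $L$. Zhu et al. (2022) treat linearly structured actions with regression oracles, but assume a correctly specified reward model.

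Position effects also appear in click models (Lattimore et al., 2018; Li et al., 2019) and choice models (Chen et al., 2026). Those papers model item attractiveness directly and do not compete with an arbitrary class of contextual policies.

Besides the principle of Cheng et al. (2025), we use the following known ideas.

- Allowing a policy's estimation error to grow with its gap is due to Dudík et al. (2011) and Agarwal et al. (2014). It also underlies VCEE.
- Counting what past policies would do in a new context follows Xu and Zeevi (2020). Planning a policy sequence and then reusing it follows Zanette et al. (2021).
- Estimator (2) combines the balance heuristic (Veach and Guibas, 1995) with implicit exploration (Kocák et al., 2014).
- Gaussian perturbations follow Agrawal and Goyal (2013), and taking the best of several follows Oh and Iyengar (2019). The determinant rule is from Abbasi-Yadkori et al. (2011).
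- Lemma D.2 uses the dyadic factorization of prefix sums (Dwork et al., 2010). Proposition 4.6 combines constructions of Kveton et al. (2015) and Agarwal et al. (2012).

The new step is inequality (7). It produces a design with low regret and good coverage although the learner cannot evaluate the gaps.

### A.2 Computational Complexity

For fixed $w$, problem (3) is one oracle call. Give each context $x_s$ with $s\in\mathcal R_{m-1}$ the scores
$$c(\ell,a)=\frac{w_\ell\,y_s(a)\mathbf 1\{a\in A_s\}}{C_{m-1}(x_s,a)+b_{m-1}}.$$
For $j\ge3$, also give each context $x$ of block $j-1$ the scores $c(\ell,a)=32R/(C_{m,j}(x,a)+b_m)$. A count is computed by evaluating at most $T$ stored policies. In cases (a) and (c), all work outside the oracle is therefore polynomial in $T$, $K$ and $\iota$.

Epoch $m$ has at most $1+\sqrt{n_mK\kappa/(L\iota)}$ blocks. By Lemma 3.1, the determinant rule causes at most $L\kappa/\log2$ refreshes in total. The number of refresh rounds is thus
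$$O\big(\sqrt{KT\kappa/(L\iota)}+L\kappa\big)=\tilde O(J).$$
Multiplying by $|W_t|$ gives the oracle counts in Theorem 4.2.

## B Details of the Candidate Sets

We prove Lemma 3.4. Case (c) is immediate. In the other cases we use the event of Lemma 3.1, which fails with probability at most $\delta$.

**Case (a).** Fix a refresh round $t$ and a policy $\pi$, and put $v=\hat\phi_{m-1}(\pi)$. Conditionally on the past, the variables $\langle V_t^{-1/2}g_i,v\rangle$ are independent centered Gaussians with standard deviation $\|v\|_{V_t^{-1}}$. Each is at least its standard deviation with probability greater than $1/7$. The probability that none is so large is at most $e^{-M/7}\le e^{-\iota}$.

Take a union bound over $t$ and $\pi$. Outside an event of probability $\delta$, there is always a candidate $w$ with
$$\langle w,v\rangle\ge\langle\hat w_t,v\rangle+\beta\|v\|_{V_t^{-1}}\ge\langle w^*,v\rangle .$$
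This proves (W1).

For (W2), consider the standard Gaussian variables
$$\langle e_\ell,g_i\rangle\qquad\text{and}\qquad\langle e_\ell,V_t^{-1/2}g_i\rangle/\|e_\ell\|_{V_t^{-1}} .$$
There are at most $2LMT$ of them. With probability at least $1-\delta$, all have absolute value at most $\omega-1$. Every candidate then satisfies
$$\|w-w^*\|_{V_t}\le\beta+\beta(\omega-1)\sqrt L\le3\omega L\sqrt\kappa .$$
Since $V_t\succeq L\Sigma^{-1}$, we have $\|e_\ell\|_{V_t^{-1}}\le\sigma/\sqrt L$. Hence
$$|w_\ell|\le|w_\ell^*|+\beta\omega\|e_\ell\|_{V_t^{-1}}\le\sigma+3\omega\sigma\sqrt\kappa\le R .$$

**Case (b).** Choose $\bar w\in[-1,1]^L$ with $\|\bar w-\hat w_t\|_{V_t}\le\beta$, or $\bar w=0$ if no such point exists. Define the symmetric convex body
$$D=\{v:\|v\|_\infty\le2,\ \|v\|_{V_t}\le2\beta\}.$$
By the usual volume argument, there is a set $D'\subset D$ with $|D'|\le5^L$ and $D\subset D'+\frac12D$. Take $W_t=\bar w+2D'$.

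On the event of Lemma 3.1, the point $w^*$ is a feasible choice for $\bar w$. Thus a feasible point exists, and $w^*-\bar w\in D$. For every vector $u$, the covering property gives
$$\max_{v\in D}\langle v,u\rangle\le2\max_{v\in D'}\langle v,u\rangle,$$
which proves (W1). Each candidate satisfies $\|w\|_\infty\le1+4$ and $\|w-w^*\|_{V_t}\le2\beta+4\beta$, which proves (W2). ∎

## C Proof of Theorem 4.2

The replay stage uses the same policies as the planning stage, so the two stages have equal regret. By (6),
$$\mathrm{Reg}_T\le2592\sum_m\Big(R\sqrt{KLn_m\iota\kappa}+G(n_m)\Big).$$
We have $\sum_m\sqrt{n_m}=O(\sqrt T)$, and there are $O(\kappa)$ epochs. In case (c), $R=1$ and $G=0$, which gives the claim. In the other cases, $L\le K$ and $\iota\ge1$ give
$$\mathrm{Reg}_T=O\Big(R\sqrt{KLT\iota\kappa}+\alpha\sqrt{LT\kappa}+RL^2\kappa^2\Big).$$
Since $T\ge L^2$, we have $L^2\le\sqrt{KLT}$. In case (a), substitute $R=\tilde O(\sigma)$ and $\alpha=\tilde O(L)$. In case (b), substitute $R=5$ and $\alpha=\tilde O(\sqrt L)$. The oracle counts were established in Appendix A.2. ∎

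### C.1 Proof of Theorem 4.1

Work on the events of Lemmas 3.2, 3.4, 4.3 and 4.5. They hold together with probability at least $1-6\delta$. We prove (5) by induction on $m$ and obtain (6) along the way.

For $m=0$, we have $R\|\hat\phi_0(\pi)-\phi(\pi)\|_1\le RL\le\varepsilon_0$. Now suppose that (5) holds for $m-1$.

**Step 1: Compare with an arbitrary policy.** Let $t\in\mathcal P_m$ lie in block $j$. The most recent refresh round lies in the same block. Thus (3) and (W1) imply, for every $\pi$,
$$\langle w^*,\hat\phi_{m-1}(\pi)\rangle+32R\,\hat U_{m,j}(\pi)\le\langle w_t,\hat\phi_{m-1}(\pi_t)\rangle+32R\,\hat U_{m,j}(\pi_t). \tag{8}$$
Put $v^*=\langle w^*,\phi(\pi^*)\rangle$. Both $w^*$ and $w_t$ have sup norm at most $R$. The induction hypothesis therefore gives
$$\langle w^*,\hat\phi_{m-1}(\pi)\rangle\ge v^*-\tfrac32\Delta(\pi)-82\,\varepsilon_{m-1},$$
$$\langle w_t,\hat\phi_{m-1}(\pi_t)\rangle\le v^*-\tfrac12\Delta(\pi_t)+82\,\varepsilon_{m-1}+\langle w_t-w^*,\phi(\pi_t)\rangle .$$
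Since $C_{m,j}\le C_m$, we have $U_{m,j}\ge U_m$. Lemma 4.5 then gives
$$\hat U_{m,j}(\pi)\ge\tfrac12U_m(\pi)-L\iota/b_m,\qquad \hat U_{m,j}(\pi_t)\le2U_{m,j}(\pi_t)+L\iota/b_m .$$
Substituting these four bounds into (8) proves (7).

**Step 2: Average over the planning stage.** By Lemmas 4.3 and 4.4, the averages of Terms (i)–(iii) sum to at most
$$G(n_m)/n_m+256R\rho_m+64R\rho_m\le320\,\varepsilon_m .$$
The sequence $n_m\varepsilon_m$ is nondecreasing, so $\varepsilon_{m-1}\le2\varepsilon_m$. Averaging (7) yields
$$\frac1{2n_m}\sum_{t\in\mathcal P_m}\Delta(\pi_t)+16R\,U_m(\pi)\le\tfrac32\Delta(\pi)+648\,\varepsilon_m. \tag{9}$$

**Step 3: Close the induction.** Both terms on the left of (9) are nonnegative. Taking $\pi=\pi^*$ proves (6). Dropping the first term instead gives
$$2R\,U_m(\pi)\le\tfrac3{16}\Delta(\pi)+81\,\varepsilon_m .$$
Combining this with Lemma 3.2 and $RL\iota/b_m\le\varepsilon_m$ proves (5) for epoch $m$. ∎

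### C.2 Proof of Lemma 3.2

Fix $m$, $\pi$ and $\ell$. Condition on the history at the end of $\mathcal P_m$, so that the replayed policies and $C=C_m$ are fixed. Write $b=b_m$ and $a=\pi(x)_\ell$, and define
$$u_\ell=\mathbb E_x\frac b{C(x,a)+b}.$$

The summands $Z_s$ of (2) are independent and lie in $[0,1/b]$. Every replay round has the same law of $(x,y)$, and the indicators that the replayed policies show $a$ in context $x$ sum to $C(x,a)$. Therefore
$$\sum_s\mathbb EZ_s=\mathbb E\frac{y(a)\,C(x,a)}{C(x,a)+b}\in[\phi(\pi)_\ell-u_\ell,\ \phi(\pi)_\ell],$$
$$\sum_s\mathbb EZ_s^2\le\mathbb E\frac{C(x,a)}{(C(x,a)+b)^2}\le\frac{u_\ell}b .$$
The inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives
$$\mathbb E\exp\Big(\pm b\sum_s(Z_s-\mathbb EZ_s)\Big)\le e^{bu_\ell}.$$
By Markov's inequality, with probability at least $1-2e^{-\iota}$,
$$|\hat\phi_m(\pi)_\ell-\phi(\pi)_\ell|\le2u_\ell+\iota/b .$$
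Take a union bound over at most $NLT$ triples $(m,\pi,\ell)$. Summing over $\ell$ finishes the proof, since $\sum_\ell u_\ell=U_m(\pi)$. ∎

### C.3 Proof of Lemma 4.3

The pair $(\pi_t,w_t)$ is chosen before $x_t$ arrives, so $\mathbb E_tz_t=\phi(\pi_t)$. Hence
$$X_t=\langle w_t-w^*,\phi(\pi_t)-z_t\rangle\,\mathbf 1\{\|w_t\|_\infty\le R\}$$
is a martingale difference whose conditional range has length at most $2RL$. By the Azuma–Hoeffding inequality,
$$\sum_{t\in\mathcal P_m}X_t\le2RL\sqrt{n_m\kappa}$$
except with probability $e^{-2\kappa}\le\delta/T$. Take a union bound over epochs. Under admissibility, every indicator above equals one.

It remains to bound $\sum_{t\in\mathcal P_m}|\langle w_t-w^*,z_t\rangle|$. Let $t'\le t$ be the most recent refresh round. The eigenvalues of $V_{t'}^{-1/2}V_tV_{t'}^{-1/2}$ are at least one, and their product is at most two. Thus $V_t\preceq2V_{t'}$, and (W2) gives
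$$|\langle w_t-w^*,z_t\rangle|\le\min\big\{2RL,\ \sqrt2\,\alpha\|z_t\|_{V_t^{-1}}\big\}.$$
By Lemma 3.1, at most $2L\kappa$ planning rounds have $\|z_t\|_{V_t^{-1}}>1$. They contribute at most $4RL^2\kappa$. By Cauchy–Schwarz and the same lemma, the other rounds of $\mathcal P_m$ contribute at most $2\alpha\sqrt{Ln_m\kappa}$. The three bounds sum to $G(n_m)$. ∎

### C.4 Proof of Lemma 4.4

Write $n=n_m$ and $b=b_m$, and fix $(x,a)$. Suppose that $t$ is the $i$-th round of $\mathcal P_m$ with $a\in\pi_t(x)$. At most $2b$ of these $i$ rounds lie in blocks $j(t)-1$ and $j(t)$. Hence
$$C_{m,j(t)}(x,a)+b\ge\max\{b,\ i-b\}\ge i/2 .$$
Summing over $i$ and $a$, and averaging over $x$, gives
$$\sum_{t\in\mathcal P_m}U_{m,j(t)}(\pi_t)\le K\sum_{i=1}^n\frac{2b}i\le2bK\kappa .$$
If $nL\iota\ge K\kappa$, then $b\le2\sqrt{nL\iota/(K\kappa)}$ and the right side is at most $4n\rho_m$. Otherwise $\rho_m\ge L$, and the claim follows from $U_{m,j}\le L$. ∎

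### C.5 Proof of Lemma 4.5

The claim is trivial for $j\le2$. For $j\ge3$, condition on the history at the end of block $j-2$. Then $\hat U_{m,j}(\pi)/L$ is the average of $b_m$ i.i.d. variables in $[0,1]$ with mean $p=U_{m,j}(\pi)/L$.

By convexity, each such variable $X$ satisfies $\mathbb Ee^X\le e^{2p}$ and $\mathbb Ee^{-X}\le e^{-p/2}$. Markov's inequality places the average in
$$[\,p/2-\iota/b_m,\ 2p+\iota/b_m\,]$$
except with probability $2e^{-\iota}$. A union bound over at most $T$ blocks and $N$ policies finishes the proof. ∎

## D Technical Lemmas

**Lemma D.1 (Theorem 1 and Lemma 11 of Abbasi-Yadkori et al., 2011).** Let $z_s$ be predictable with respect to a filtration, and let $\xi_s$ be adapted, conditionally centered and conditionally $1$-sub-Gaussian. Put $V_t=V_1+\sum_{s<t}z_sz_s^\top$ for a fixed $V_1\succ0$, and $\Lambda_t=\log(\det V_t/\det V_1)$. With probability at least $1-\delta$, for all $t$,
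$$\Big\|\sum_{s<t}\xi_sz_s\Big\|_{V_t^{-1}}^2\le\Lambda_t+2\log(1/\delta).$$
Deterministically, $\sum_{s<t}\min\{1,\|z_s\|_{V_s^{-1}}^2\}\le2\Lambda_t$.

**Lemma D.2 (Weights of bounded variation).** Let $v\ge1$ and $h=1+\lfloor\log_2L\rfloor$. There is a matrix $\Sigma$ for which Assumption 2.4 holds with $\sigma=vh$, simultaneously for all $w^*$ satisfying
$$|w_L^*|+\sum_{\ell<L}|w_\ell^*-w_{\ell+1}^*|\le v .$$
Decreasing weights in $[-1,1]^L$ satisfy this condition with $v=3$.

*Proof.* Let the columns of $H$ be the indicators of the dyadic intervals $\{i2^j+1,\dots,(i+1)2^j\}$ contained in $[L]$. Put $\Sigma=v^2hHH^\top$. Singletons are among these intervals, so $\Sigma\succ0$. Each position lies in at most $h$ intervals, so $\Sigma_{\ell\ell}\le v^2h^2$.

Every prefix $[k]$ is a disjoint union of at most $h$ dyadic intervals. With $w_{L+1}^*=0$, we have $w^*=\sum_k(w_k^*-w_{k+1}^*)\mathbf 1_{[k]}$. Hence $w^*=Hc$ for some $c$ with $\|c\|_2\le v\sqrt h$. Since $H^\top(HH^\top)^{-1}H$ is an orthogonal projection, $\|w^*\|_{\Sigma^{-1}}^2\le\|c\|_2^2/(v^2h)\le1$. ∎

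### D.1 Proof of Lemma 3.1

Apply Lemma D.1 to the planning rounds, revealing $(x_s,y_s)$ before $\xi_s$. Every entry of $\Sigma$ has absolute value at most $\sigma^2$, so $\|z_s\|_{V_1^{-1}}^2=z_s^\top\Sigma z_s/L\le\sigma^2L$. The trace–determinant inequality gives
$$\Lambda_t\le L\log(1+\sigma^2T)\le L\kappa,$$
which proves the deterministic claims. Finally, $V_t(\hat w_t-w^*)=\sum_s\xi_sz_s-V_1w^*$, so
$$\|\hat w_t-w^*\|_{V_t}\le\sqrt{L\kappa+2\kappa}+\|w^*\|_{V_1}\le\sqrt{3L\kappa}+\sqrt L\le\beta .$$
This proves the confidence bound. ∎

### D.2 Proof of Proposition 4.6

Let $k=\lfloor K/L\rfloor\ge2$ and $S=\lfloor\log N/\log k\rfloor\ge1$. Fix $k$ rankings with disjoint item sets. Contexts are uniform on $[S]$, and $\Pi$ consists of all $k^S\le N$ maps from contexts to these rankings.

Set $\xi=0$. All items of a ranking share one Bernoulli feedback value, and these values are independent across rankings given the context. For each context $s$, choose an index $i_s\in[k]$ independently and uniformly. In context $s$, ranking $i_s$ has feedback mean $\frac12+\eta$ and the others have mean $\frac12$, where
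$$\eta=\tfrac18\sqrt{kS/T}\le\tfrac18 .$$

Fix $s$ and the indices of the other contexts. Let $P_i$ be the law of the interaction when $i_s=i$. Let $P_0$ be the law when all rankings have mean $\frac12$ in context $s$. If $T_{s,i}$ counts the displays of ranking $i$ in context $s$, then
$$\mathrm{KL}(P_0\|P_i)\le4\eta^2\,\mathbb E_0T_{s,i},\qquad\sum_i\mathbb E_0T_{s,i}=T/S .$$
Given $x_t=s$, the probability of choosing ranking $i$ is the expectation of a $[0,1]$-valued function of the earlier history. Pinsker's and Jensen's inequalities therefore give
$$\frac1k\sum_iP_i(\text{ranking }i\text{ is shown in round }t\mid x_t=s)\le\frac1k+\sqrt{\frac{2\eta^2T}{kS}}\le\frac34 .$$
Each wrong choice costs $L\eta$. The expected regret, averaged over the indices, is thus at least $L\eta T/4=L\sqrt{kST}/32$. The bounds $k\ge K/(2L)$ and $S\ge\log N/(2\log K)$ complete the proof. ∎
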